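# Agentic Transformers Provably Need Doubly Exponential Time to Generalize in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning on shallow problems is attractive because the learned procedure may transfer to deep ones. Yang, Huang, Liang and Chi (2026) proved such a transfer for a two-head transformer searching hidden $k$-ary trees. After $O(k^L/(\eta\epsilon^{1.1}))$ policy-gradient steps of size $\eta$ on depths 1 and 2, it fails with probability at most $\epsilon$ at depth $L$, provided that $L$ is constant and $\ln(1/\epsilon)\ge e^k$. We show that these provisos hide a doubly exponential cost. For every fixed $k$ and every fixed positive success rate, their curriculum needs $\exp(k^{L/2-O(1)})/\eta$ iterations as $L$ grows. Consequently, the accuracy condition cannot be relaxed beyond $\ln(1/\epsilon)\ge k^{L/2-O(1)}$. The obstruction persists for other initializations, fixed blockwise learning rates and training distributions of bounded depth: after $T$ steps, a stable convergent run succeeds only up to depth $O(\log\log T)$. A construction attains this order, and reaches depth $\Omega(\log T)$ once its attention and value scales are tied.

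## 1 Introduction

Searching a deep tree takes many steps and rarely earns a reward. It is therefore natural to train an agent on shallow trees and hope that it learns a procedure that works at any depth. Yang et al. (2026) gave a training guarantee of this kind. Their two-head transformer learns depth-first search (DFS) from terminal rewards on trees of depth 1 and 2, and then succeeds at depth $L$.

Their iteration bound is linear in the number $k^L$ of test leaves. However, the formal theorem fixes $L$ and assumes $\ln(1/\epsilon)\ge e^k$, so the factor $\epsilon^{-1.1}$ absorbs even costs exponential in $k^L$. They remark that the bound should also hold for larger $\epsilon$. This leaves open what depth itself costs:

> *How long must policy gradient run on shallow trees before the agent can search a tree of depth $L$?*

### 1.1 Our Contributions

- **A doubly exponential lower bound for the curriculum.** Unless its first stage lasts $\exp(k^{L/2-O(1)})/\eta$ steps, the curriculum of Yang et al. fails at depth $L$, however long its second stage runs (Theorem 1). No convergence assumption is needed.

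- **A limit on the accuracy condition.** Their guarantee does not extend to larger $\epsilon$ (Corollary 1). With their iteration budget at constant $\epsilon$, the success rate at depth $L$ is at most $k^{-L/2+O(1)}L$.

- **A limit on general shallow training.** For any bounded training depth, goal distribution and fixed blockwise preconditioner, a stable convergent run beats one random guess by at most a factor $L\cdot\mathrm{polylog}(T)$ (Theorem 2).

- **A matching construction.** One such run reaches depth $2\log_k\ln T-O(1)$. Sharing a parameter between its attention scores and its values raises this to $\frac13\log_kT$ (Theorem 3).

### 1.2 Related Work

**Transformers that learn to search.** The closest work is Yang et al. (2026). We take from it the model, the reduction by symmetry, and the sign pattern of the label head used in Lemma 1. Their proof contains a factor $1/N$ in the attention gradient, where $N$ is the vocabulary size, and an *upper* bound of roughly $\exp(k^{1.3}\sqrt N)/\eta$ on one training phase. We prove that such a delay is unavoidable and that no later readout makes up for it. We do not use their convergence theorems. Ma and Sojoudi (2026) learn DFS by supervised training of linear attention on graphs given in the prompt. Their lower bound concerns model size.

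**Lower bounds for policy gradient.** Mei et al. (2020) and Li et al. (2023) prove slow convergence for tabular softmax policies. Ran-Milo et al. (2026) show that outcome-based training of a transformer needs simple examples. These results concern the training objective. Our bounds concern transfer, and apply even when training converges quickly.

**Attention dilution and sharpening.** Bounded attention scores disperse on long inputs (Hahn, 2020; Veličković et al., 2025), and rescaling them helps (Chiang and Cholak, 2022). Varre et al. (2026) show that attention concentrates on a $\log t$ time scale in a logistic model with one target. This is the closest precedent for the slow sharpening in Theorem 2. Dispersion alone does not give Theorem 1, because a large readout can amplify an arbitrarily weak attention signal (Proposition 1).

**Proof techniques.** Lemma 1 adapts the comparator argument for logistic regression (Ji and Telgarsky, 2019; Wu et al., 2024). Lemma 4 adapts the margin argument of Lyu and Li (2020). Lemma 5 is a variant of the boundedness theorems for perceptron iterates and successive projections (Block and Levin, 1970; Aharoni et al., 1984).

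**Notation.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. Leaves have height 0.

## 2 Hidden Tree Search with a Two-Head Transformer

### 2.1 The Search Task

In a *full* $k$-ary tree, $k\ge2$, every node has $k$ children or none. The tree is *perfect* if all leaves have the same depth. Nodes carry distinct names from $[N]$, and one leaf is the goal.

The agent starts at the root. At step $h$ it sees the current name $n_h$ and a label $c_h$, which is $0$ at an internal node and $\times$ at a wrong leaf. It then plays a child index $a_h\in[k]$ or $a_h=\mathsf{up}$. It succeeds on reaching the goal. It fails on playing an illegal action: $\mathsf{up}$ at the root, a child at a leaf, or an action already played at the current node. In particular, it cannot re-enter a subtree.

Let $\mathcal P_l$ be the perfect tree of depth $l$ with uniformly random names and goal, and let $R(\pi;\mathcal P_l)$ be the success rate of a policy $\pi$. Let $R_L^{\min}(\pi)$ be its smallest success rate over all full trees of depth at most $L$ and all goals. If $X_\infty$ is the number of leaves visited when all leaves of the perfect tree are labelled $\times$, then

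$$R(\pi;\mathcal P_L)=\mathbb E[X_\infty]/k^L.\tag{1}$$

### 2.2 The Policy

Yang et al. assume orthonormal embeddings, so we may take them to be one-hot. With filler symbols $n_0=a_0=0$, their policy is $\pi=\operatorname{softmax}(\phi)$, where

$$\phi=\sum_{j\le h}\alpha_jP_{:,a_{j-1}}+\sum_{j\le h}\alpha'_jQ_{:,c_j},\qquad \alpha_j\propto e^{B(n_{j-1},n_h)},\quad \alpha'_j\propto e^{C(c_j,c_h)}.$$

We call $V=(P,Q)$ the *values*.

Parameters are *name-symmetric* if $B(0,n)=b_0$, $B(n,n)=b_1$ and $B(n',n)=b_2$ for all names $n'\ne n$. Put

$$w_0=e^{b_0-b_2},\quad w=e^{b_1-b_2},\quad \gamma_0=C(0,0)-C(\times,0),\quad \gamma_\times=C(\times,\times)-C(0,\times).$$

Let $D_i$ and $U$ count the past plays of child $i$ and of $\mathsf{up}$. Let $X$ count the leaves seen, and let $S$ be the set of children tried at the current node. Define

$$\tilde D_i=D_i+(w-1)\mathbf 1\{i\in S\},\quad D=\sum_iD_i,\quad \tilde D=\sum_i\tilde D_i,\quad Z=w_0+\tilde D+U.$$

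Then

$$\phi=\frac{w_0P_{:,0}+\sum_i\tilde D_iP_{:,i}+UP_{:,\mathsf{up}}}{Z}+\rho\,Q_{:,\times}+(1-\rho)\,Q_{:,0}.\tag{2}$$

Here $\frac{\rho}{1-\rho}$ equals $\frac{X}{h-X}e^{-\gamma_0}$ at an internal node and $\frac{X}{h-X}e^{\gamma_\times}$ at a leaf.

Parameters are *symmetric* if, in addition, they are invariant under permutations of the children and the $\mathsf{up}$ row of $P$ is zero. For $i,j\in[k]$ we then write

$$P_{i,0}=p_0,\quad P_{i,\mathsf{up}}=p_u,\quad P_{i,j}=p_d-p\,\mathbf 1\{i=j\},\quad \xi_c=Q_{\mathsf{up},c}-Q_{1,c},\quad q=\xi_\times-\xi_0.$$

## 3 A Lower Bound for the Depth-wise Curriculum

### 3.1 The Curriculum and Its Known Guarantee

All parameters start at zero, and the $\mathsf{up}$ row of $P$ stays zero. The first stage takes $T_1$ exact gradient steps of size $\eta$ on $R(\pi;\mathcal P_1)$. The second stage updates only $P$, on $R(\pi;\mathcal P_2)$, until step $T_2$. Permutations of names and children act orthogonally and preserve both objectives, so all iterates are symmetric.

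Theorem 5 of Yang et al. takes $L$ constant, $k$ large, $N$ polynomial in $k$, $\eta$ small and $\ln(1/\epsilon)\ge e^k$. It gives $R^{\min}_L\ge1-\epsilon$ with

$$\eta T_1\le K\epsilon^{-1.1},\qquad \eta T_2\le Kk^L\epsilon^{-1.1}\tag{3}$$

for a constant $K$.

### 3.2 Main Result

**Theorem 1 (Doubly exponential lower bound).** Let $k\ge2$, $N\ge\frac{k^{L+1}-1}{k-1}$ and $0<\eta\le1$. Suppose that

$$\lambda:=\ln(3+\eta T_1)\le10^{-3}k^{L/2-4}.$$

For every $T_2\ge T_1$, the final policy $\pi$ satisfies the following.

(a) If $L\ge48$, then $R(\pi;\mathcal P_L)\le1-k^{-14}$.

(b) If $L\ge48$, then $R_L^{\min}(\pi)\le2k^{9-L/4}+\exp\big(-\lfloor L/44\rfloor/(4k^{11})\big)$.

(c) $R(\pi;\mathcal P_L)=O\big(Lk^{7/2-L}\sqrt{\lambda(3+\eta T_2)}\big)$, with an absolute constant.

Parts (a) and (b) remain true if the second stage is replaced by any choice of a symmetric $P$.

Thus even training $P$ directly on $\mathcal P_L$ cannot repair a short first stage. We have not optimized the numerical constants.

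**Corollary 1.**

(i) Fix $k\ge2$ and $\epsilon\in(0,1)$. For all large $L$, achieving $R_L^{\min}\ge1-\epsilon$ requires $\eta T_1\ge\exp(10^{-3}k^{L/2-4})-3$.

(ii) Fix $L\ge48$ and $K$. For all large $k$ and every $\epsilon\le1/2$ with $\ln(1/\epsilon)\le k^{L/2-4}/2000$, no schedule satisfying (3) achieves $R(\pi;\mathcal P_L)\ge1-\epsilon$.

Part (ii) is consistent with the formal theorem of Yang et al., since $e^k\gg k^{L/2}$. It disproves the remark following that theorem, that its accuracy condition loses no generality.

The proof first shows that $w$ stays close to 1 until $\ln(\eta T_1)$ is about $\sqrt N/k^4$. This does not by itself prevent search.

**Proposition 1 (A counting shortcut).** For every $k$ and every $w>1$ sufficiently close to 1, there are symmetric parameters with this $w$ whose success rates on $\mathcal P_1$ and $\mathcal P_2$ are both arbitrarily close to 1.

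The main step is therefore to exclude every such shortcut on deep trees, with no bound on $P$. We do so through a divisibility property of the action counts (Lemma 2).

## 4 Extension to General Shallow Training

Theorem 1 uses the frozen matrix $B$ and the large vocabulary. We now allow all weights to be trained and remove the dependence on the test vocabulary.

Collect the attention scores in $\beta=(b_0,b_1,b_2,\gamma_0,\gamma_\times)$. By (2), the pair $(\beta,V)$ defines a policy on trees of any size, so we let the agent extend to new names for free. The values $V$ are now unrestricted.

**Definition (Shallow run).** Fix $k$ and any distribution over full trees of bounded depth and their goals. Fix $\beta^{(0)}$, $V^{(0)}$ and linear maps $A_1,A_2$, and set

$$\beta=\beta^{(0)}+A_1x,\qquad V=V^{(0)}+A_2v.$$

A *shallow run* is gradient descent on the failure probability $F(x,v)$, starting from $(0,0)$, with step sizes $\eta_t\in(0,1]$. It is *convergent* if $F_t\to0$ and at least one of the following holds:

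- **Stable steps:** $F_{t+1}\le F_t-\sigma\eta_t\|\nabla F_t\|^2$ for some $\sigma\in(0,1]$ and all large $t$.
- **Polynomial rate:** $F_t=O(t^{-a})$ for some $a>2/3$.

This covers the original parameterization with any fixed training vocabulary, frozen blocks, and separate fixed preconditioners for scores and values. Any finite number of earlier curriculum stages can be absorbed into $\beta^{(0)}$ and $V^{(0)}$.

**Theorem 2 (Doubly logarithmic depth).** For every convergent shallow run there is a constant $K$ such that, for all $T\ge3$ and $L\ge1$,

$$R(\pi^{(T)};\mathcal P_L)\le\frac{KL(\ln T)^K}{k^L}.$$

Hence any fixed positive success rate is attained only at depths $L=O(\log\log T)$.

A run with stable steps therefore either keeps its training failure bounded away from zero, or needs time doubly exponential in $L$. The next construction shows that this order is sharp.

**Theorem 3 (Matching construction).** Let $V^\star$ have entries $P_{i,i}=-8k$ for $i\in[k]$, $Q_{\mathsf{up},0}=-4$ and $Q_{\mathsf{up},\times}=1$, with all other entries zero. For scalars $x,v$, set

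$$\beta=x\,(2,4,0,1,1),\qquad V=vV^\star.$$

Run gradient ascent on $R(\pi;\mathcal P_1)$ with step size 1, starting from $x=v=K_k$, a sufficiently large constant.

(a) If $x$ and $v$ are separate parameters, this is a convergent shallow run, and $R_L^{\min}(\pi^{(T)})\to1$ for $L=\lfloor2\log_k\ln T\rfloor-15$.

(b) If $x=v$ is one shared parameter, then $R_L^{\min}(\pi^{(T)})\to1$ for $L=\lfloor\frac13\log_kT\rfloor$.

The matrices follow the hand-built DFS transformer of Yang et al. Part (b) shows that Theorem 2 needs the separation between scores and values. When they are separate, the values remove the training error after growing polylogarithmically, and little gradient remains to sharpen attention.

## 5 Conclusion

In this model, depth generalization from shallow policy-gradient training costs doubly exponential time. The order is tight over shallow runs, although we do not prove a matching upper bound for the zero-initialized curriculum at every $L$. Our results concern exact gradients. The constant in Theorem 2 depends on the run, so that theorem does not cover hyperparameters tuned to $L$ or unbounded adaptive step sizes.

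## Appendix A. Proof of the Curriculum Lower Bound

In this appendix, $O(\cdot)$ hides only absolute constants. We use two elementary facts.

First, $Z\ge U\ge X$ and $h-X\ge X$ at every internal node. Take two internal states $j$ steps apart, with $X\ge1$ leaves seen at the first. Both $\ln X$ and $\ln(h-X)$ increase by at most $j/X$ between them, so

$$|\rho-\rho'|\le j/(4X).\tag{4}$$

Second, for every action $a$,

$$\phi_a-\mathbb E_{a'\sim\pi}\phi_{a'}=\ln\pi(a)+\operatorname{Entropy}(\pi)\le\ln\pi(a)+\ln(k+1).\tag{5}$$

### A.1 Key Lemmas

**Lemma 1 (Attention stays flat).** If $\eta\le1$ and $\lambda\le10^{-3}\sqrt N/k^4$, then at the end of the first stage

$$\|V\|\le61k^{5/2}\lambda,\qquad |w-1|\le\frac1{2k}.$$

**Lemma 2 (No readout compensates).** Take symmetric parameters with $|w-1|\le1/(2k)$, and put $X_0=16k^{10}(\ln k+|q|)$. Suppose that, having seen at least $X_0$ leaves, the agent enters a perfect subtree of height 10 that contains no goal. Then, with conditional probability at most $3/4$, it *completes* the subtree, meaning that it visits all its leaves and then leaves it.

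**Lemma 3 (Search budget).** Take name-symmetric parameters whose values have entries bounded in absolute value by $M\ge1$. Then

$$R(\pi;\mathcal P_L)=O\big(M(L+k+kw)/k^L\big).$$

### A.2 Proof of Theorem 1 and Corollary 1

Lemma 1 applies because $N\ge k^L$. The second stage changes neither $w$ nor $q$, and $|q|\le2\|Q\|\le122k^{5/2}\lambda$. For $L\ge48$ this gives

$$X_0+k^{11}\le2k^{L/2+9}.$$

Call a perfect subtree of height 11 a *block*, and call it *late* if it is entered with $X\ge X_0$. To visit all leaves of a block, the agent must complete the first child subtree it enters. By Lemma 2, it visits at most $k^{11}-1/4$ leaves of a goal-free late block in conditional expectation.

**Part (a).** The perfect tree has $k^{L-11}$ blocks. Those that are not late contribute at most $X_0+k^{11}$ visited leaves in total. By (1),

$$R(\pi;\mathcal P_L)\le1-\tfrac14k^{-11}+2k^{9-L/2}\le1-\tfrac18k^{-11}\le1-k^{-14}.$$

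**Part (b).** Let $m=\lfloor L/44\rfloor$, and start with a perfect tree of depth $L-11m\ge3L/4$. Replace a uniformly random leaf by a block. Replace a uniformly random leaf of that block by another block, and continue until there are $m$ blocks. Put the goal at a uniformly random leaf of the last one.

Until it reaches the selected position in the top tree or in a block, the agent behaves as if all leaves there were wrong leaves. So the first block is entered with $X<X_0$ with probability at most

$$(X_0+1)/k^{3L/4}\le2k^{9-L/4}.$$

In each late block, the selected position is reached with conditional probability at most $1-k^{-11}/4$. The average success rate is therefore at most $2k^{9-L/4}+(1-k^{-11}/4)^m$, and some instance does no better.

Neither part used any property of $P$ beyond symmetry.

**Part (c).** A depth-2 episode has at most $4k^2$ decisions, and

$$\nabla_PR=\mathbb E\Big[\mathbf 1_{\rm success}\sum_h\nabla_P\ln\pi(a_h)\Big].$$

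We have $\|\nabla_P\ln\pi(a)\|\le\sqrt2$. The logits are linear in $V$, so (5) gives

$$\langle P,\nabla_P\ln\pi(a)\rangle\le\ln(k+1)+2\|Q\|.$$

Each second-stage step therefore increases $\|P\|^2$ by at most $O(\eta k^{9/2}\lambda)$. Hence $\|V\|^2=O(k^5\lambda(3+\eta T_2))$ at the end. Apply Lemma 3 with $w\le2$. ∎

**Proof of Corollary 1.** Part (i) follows from (b). In part (ii), the first bound in (3) gives $\lambda\le10^{-3}k^{L/2-4}$ for large $k$. If $\epsilon<k^{-14}$, apply (a). Otherwise $\eta T_2\le Kk^{L+15.4}$, and (c) bounds the success rate by a constant multiple of $k^{11.2-L/2}\sqrt{\ln k}$. This is less than $1/2$ for large $k$. ∎

### A.3 Proof of Key Lemmas

#### A.3.1 Proof of Lemma 1

At a symmetric point, the gradient of $J=R(\pi;\mathcal P_1)$ is symmetric. We may therefore take all gradients within the symmetric subspace.

**Step 1: the form of the gradient.** At step $h=2j+1$ the agent is at the root with $j$ children tried. At step $h=2j$ it is at its $j$-th leaf. The probability $g_h$ of a legal move does not depend on the order in which children were tried, so

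$$J=\frac1k\sum_{j=1}^k\prod_{h\le2j-1}g_h.$$

Fix the order $1,2,\dots,k$. All legal actions at step $h$ have the same logit. For an illegal action $a$, let $\Delta_{h,a}$ be this logit minus $\phi_a$. Then $\nabla\ln g_h=\sum_a\pi_h(a)\nabla\Delta_{h,a}$, and so

$$\nabla J=\sum_{h,a}y_{h,a}\nabla\Delta_{h,a},\qquad y_{h,a}=\frac{\pi_h(a)}k\sum_{j:\,2j-1\ge h}\ \prod_{h'\le2j-1}g_{h'}.\tag{6}$$

There are at most $2k^2$ pairs $(h,a)$. We have $0\le y_{h,a}\le e^{-\Delta_{h,a}}$ and $G:=\sum y_{h,a}\le2k$. Each $\Delta_{h,a}$ is linear in $V$, with $\|\nabla_V\Delta_{h,a}\|\le2$.

We show by induction on $t\le T_1$ that

$$q,\gamma_0,\gamma_\times\ge0,\qquad \max_i|b_i|\le1/(8k).\tag{7}$$

This holds at time 0. Assume that it holds at all times before $t$.

**Step 2: the signs.** Under (7), $\rho\ge1/2$ at leaves and $\rho\le\frac{k-1}{2k-1}$ at the root. The second head contributes $\xi_0+q\rho$ to a leaf margin. It contributes the negative of this to a root margin with $a=\mathsf{up}$, and nothing to the other margins.

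The gradients of $\xi_0$ and $\xi_\times$ are orthogonal and of equal length. So each term of (6) changes $q$ by a nonnegative multiple of $|2\rho-1|$. It changes $\gamma_0$ and $\gamma_\times$ by nonnegative multiples of $q\rho(1-\rho)$. The signs therefore persist at time $t$.

**Step 3: the values.** Let $u$ have entries

$$P_{i,i}=-4k\ \ (i\in[k]),\qquad Q_{\mathsf{up},\times}=1+4k,\qquad Q_{\mathsf{up},0}=1-4k,$$

with all others zero. Then $\|u\|\le6k^{3/2}$.

With values $u$, the logit of $\mathsf{up}$ is $1+8k(\rho-\frac12)$. This is at least 1 at leaves and at most $-1$ at the root. Unplayed children have logit 0. Played children have logit at most $-1$, because under (7) every token has weight at least $1/(4k)$ in the first head. All margins of $u$ are thus at least 1, and

$$\langle u,\nabla_VJ\rangle\ge G.$$

Splitting the pairs according to whether $\Delta_{h,a}\le\lambda$, and using $\lambda\ge1$, we also get

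$$\langle V,\nabla_VJ\rangle=\sum y_{h,a}\Delta_{h,a}\le\lambda G+2k^2\lambda e^{-\lambda}.$$

Put $r=5k\lambda\ge\lambda+4k$. Since $\eta^2\|\nabla_VJ\|^2\le8k\eta G$, for $s<t$ we have

$$\|V_{s+1}-ru\|^2-\|V_s-ru\|^2\le2\eta G_s(\lambda+4k-r)+4\eta k^2\lambda e^{-\lambda}\le4\eta k^2\lambda e^{-\lambda}.$$

Summing and using $\eta T_1\le e^\lambda$ gives $\|V_s\|\le61k^{5/2}\lambda$ for all $s\le t$. Moreover,

$$\sum_{s<t}\eta G_s\le\langle u,V_t\rangle\le366k^4\lambda.$$

**Step 4: the scores.** Differentiating the attention weights gives $|\partial\Delta_{h,a}/\partial b_i|\le4\|V\|$. Each $b_i$ stands for at least $N$ entries of $B$, so one step moves it by at most $4\eta G\|V\|/N$. At time $t$,

$$|b_i|\le4\cdot61\cdot366\,k^{13/2}\lambda^2/N\le1/(8k).$$

This closes the induction and gives $|w-1|\le e^{1/(4k)}-1\le1/(2k)$. ∎

#### A.3.2 Proof of Lemma 2

Call an internal state *fresh* if $S=\emptyset$ and *exhausted* if $S=[k]$. Let

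$$f=\ln\frac{1-\pi(\mathsf{up})}{\pi(\mathsf{up})}.$$

Call a state *risky* if it is fresh with $f<1$, or exhausted with $f>-1$.

Completion requires going down at fresh states and up at exhausted ones. At the first risky state, the agent does so with probability at most $e/(1+e)<3/4$. It therefore suffices to show that every complete traversal contains a risky state. Suppose that some complete traversal does not.

**Step 1: an affine model for $f$.** Define the *imbalance* $r\in\mathbb R^k$ by $r_i=D_i-D/k$. At fresh and exhausted states we also have $r_i=\tilde D_i-\tilde D/k$. There, (2) gives

$$Zf=w_0p_0+(p_d-p/k)\tilde D+p_uU-Z(\xi_0+q\rho)+Z\ln\sum_ie^{-pr_i/Z}.$$

Let a star denote a quantity at the time of entry. The traversal increases both $h$ and $Z$ by at most $W=4k^{10}$, and $Z_*\le Z\le2Z_*$ at the states considered.

The derivative of the last term in $Z$ is an entropy, so it lies in $[0,\ln k]$ for every $p$. Replace $Z$ by $Z_*$ in that term, replace $\rho$ by $\rho_*$, and divide by $Z_*$. By (4), the result $\hat f$ satisfies

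$$\Big|\hat f-\frac Z{Z_*}f\Big|\le\frac{W\ln k}{X_0}+\frac{2|q|W}{4X_0}<\frac12.$$

Thus $\hat f\ge\frac12$ at fresh states and $\hat f\le-\frac12$ at exhausted ones. Since $Z$ is affine in $(\tilde D,U)$, there are constants $\ell,\mu,\nu$ such that

$$\hat f=\psi(r)+\ell-\mu U+\nu(\tilde D-U),\qquad \psi(r)=\ln\sum_ie^{-Ar_i},\qquad A=p/Z_*.$$

At a fresh state, $\tilde D-U$ is the current depth. At an exhausted state it is the depth plus $\varepsilon:=k(w-1)\in[-\frac12,\frac12]$.

**Step 2: the drift $\mu$ is positive.** A complete traversal of any subtree plays every child index equally often. So a node and its last-visited child have the same imbalance, whether fresh or exhausted.

Let $n$ be a node of height 2, and let $f_n,r_n,U_n$ be the values of $\hat f,r,U$ when $n$ is fresh. Consider, in order, fresh $n$, its fresh last child, its exhausted last child, and exhausted $n$. They give

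$$\begin{aligned}
f_n&\ge\tfrac12,\\
f_n-(k^2-1)\mu+\nu&\ge\tfrac12,\\
f_n-(k^2+k-1)\mu+(1+\varepsilon)\nu&\le-\tfrac12,\\
f_n-(k^2+k)\mu+\varepsilon\nu&\le-\tfrac12.
\end{aligned}$$

If $\nu\ge0$, subtract the third line from the first. Otherwise subtract the fourth from the second. In both cases $\mu>0$ and

$$2k^2\mu\ge1+|\nu|/2.\tag{8}$$

The first and fourth lines now give $0<f_n\le4k^2\mu$. All nodes of height 2 have the same depth, so any two of them satisfy

$$\big|\psi(r_{n'})-\psi(r_n)-\mu(U_{n'}-U_n)\big|\le4k^2\mu.\tag{9}$$

**Step 3: divisibility bounds $A$.** Let $n,n'$ be consecutively visited siblings of height 2. Between their fresh states, both $U$ and $D$ increase by $k^2+k+1\le2k^2$. By (9), $|\psi(r_{n'})-\psi(r_n)|\le6k^2\mu$.

Now $k^2+k+1\equiv1\pmod k$, so every coordinate of $r_{n'}$ differs from every coordinate of $r_n$ by at least $1/k$. Also $0\le\psi(r)-\max_i(-Ar_i)\le\ln k$. Therefore $|A|/k\le6k^2\mu+\ln k$, and (8) gives

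$$|A|\le(6+2\ln k)k^3\mu\le4k^4\mu.$$

**Step 4: the drift cannot be cancelled.** Let $n$ and $n'$ be the first and last visited nodes of height 2. Then $r_{n'}=r_*$, and $n$ is reached eight steps after entry. Hence $\|r_{n'}-r_n\|_\infty\le8$ and

$$|\psi(r_{n'})-\psi(r_n)|\le8|A|\le32k^4\mu.$$

On the other hand, $U_{n'}-U_n\ge k^{10}-k^2$. Dividing (9) by $\mu$ gives $k^{10}\le5k^2+32k^4$, which is false for $k\ge2$. ∎

#### A.3.3 Proof of Lemma 3

Consider the goal-free run in (1), and put $X_1=3M(15L+2k(1+w))$.

**Step 1: the policy changes slowly.** Take two internal states at most $6L$ steps apart, with $X\ge X_1$ at the first. Their weight vectors $(w_0,\tilde D_1,\dots,\tilde D_k,U)$ differ by at most $6L+k|w-1|$ in $\ell_1$. After normalization they differ by at most $2(6L+k|w-1|)/X$. Together with (4), this shows that each logit changes by at most

$$M(15L+2k|w-1|)/X\le1/3.$$

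So each action probability changes by a factor less than 2.

**Step 2: the episode ends soon.** Suppose that the agent has just returned from its $j$-th leaf, where $j\ge X_1$. Let $\pi$ be its current action distribution, and put $s=1-\pi(\mathsf{up})$.

*Case $s>1/8$.* If the agent plays child $i$, then either the episode ends or it returns here after one more leaf. In the latter case it repeats $i$, and fails, with probability at least $\pi(i)/2$. So it sees at most one more leaf with probability at least

$$\sum_i\pi(i)^2/2\ge1/(128k).$$

*Case $s\le1/8$.* Stop at the first time $\tau$ at which the agent reaches a leaf, fails, or has taken $6L$ steps. Until then it moves down with probability at most $1/4$. Let $H_t$ be its height after $t$ steps, counting a final illegal move as a move. Then $H_0=1$ and $H_t\le L+1$.

The stopped process $3^{-H_t}$ is a supermartingale, so $\Pr(H_\tau=0)\le1/3$. The stopped process $H_t-t/2$ is a submartingale, so $\mathbb E\tau\le2L$ and $\Pr(\tau=6L)\le1/3$. Hence the agent sees no further leaf with probability at least $1/3$.

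In both cases,

$$\Pr(X_\infty\ge j+2\mid X_\infty\ge j)\le1-\frac1{128k}.$$

Thus $\mathbb EX_\infty\le X_1+256k$, and (1) finishes the proof. ∎

## Appendix B. Proof of Theorem 2

Here constants may depend on the run, but not on $t$, $T$ or $L$. Put $m=1+\|v\|$.

**Lemma 4 (Slow growth of the values).** In a convergent shallow run, $F_tm_t$ is bounded. Moreover, both $m_T$ and $\sum_{t<T}\eta_tF_tm_t$ are $O((\ln T)^K)$ for some $K$.

**Lemma 5 (Saturating updates).** Fix vectors $d_1,\dots,d_n$ and a bounded sequence $\mu_t\ge0$. Suppose that

$$x_{t+1}=x_t+\sum_j\zeta_{j,t}d_j,\qquad |\zeta_{j,t}|\le\mu_te^{-|\langle d_j,x_t\rangle|}.$$

Then $\|x_T-x_0\|=O\big(\ln(3+\sum_{t<T}\mu_t)\big)$.

### B.1 Proof of the Theorem

At a training state, group the tokens of the first head according to whether their score is $b_0$, $b_1$ or $b_2$. Let $\bar\alpha_i$ be the total attention of group $i$, and $\bar P_i$ its mean value. The differential of the head in the scores is

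$$\sum_{i<j}\bar\alpha_i\bar\alpha_j(\bar P_i-\bar P_j)\,d(b_i-b_j),$$

where the sum runs over nonempty groups. For these groups,

$$\bar\alpha_i\bar\alpha_j\le\min\{\bar\alpha_i/\bar\alpha_j,\ \bar\alpha_j/\bar\alpha_i\}\le he^{-|b_i-b_j|}.$$

The same holds for the second head, with $\gamma_0$ or $\gamma_\times$ in place of $b_i-b_j$.

Training episodes have bounded length, and $\nabla F=\mathbb E[\mathbf 1_{\rm failure}\sum_h\nabla\ln\pi(a_h)]$. Each of the five score gaps has the form $\langle d_j,x\rangle$ plus a constant. So the updates of $x$ satisfy the hypothesis of Lemma 5 with $\mu_t=O(\eta_tF_tm_t)$.

Lemmas 4 and 5 give $\|x_T\|=O(1+\ln\ln T)$. Hence both $w$ and $\|V\|$ are polylogarithmic in $T$, and Lemma 3 proves the theorem. ∎

### B.2 Proof of Lemma 4

**Step 1: gradient bounds.** Write $F=\sum_\tau\omega_\tau p_\tau$. Here $\tau$ ranges over the finitely many triples of a tree shape, a goal and a failing action sequence. The constant $\omega_\tau>0$ is the probability of the shape and goal, and $p_\tau$ is the product of the action probabilities.

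The logits are affine in $v$, and their part independent of $v$ is bounded. By (5), there is a constant $K_0$ such that

$$\langle v,\nabla_v\ln p_\tau\rangle\le\ln p_\tau+O(1)\le\ln F+K_0.$$

Put $E=-\ln F-K_0$. Averaging with weights $\omega_\tau p_\tau/F$ gives $\langle v,\nabla_vE\rangle\ge E$, and so

$$\|\nabla E\|\ge E/m.\tag{10}$$

The attention weights have bounded first and second derivatives in $x$. Hence $\ln p_\tau$ has gradient $O(1)$ in $v$, full gradient $O(m)$ and Hessian $O(m^2)$. The same bounds hold for $E$, whose Hessian is, up to sign, an average of these Hessians plus a covariance of these gradients.

**Step 2: progress in each step.** The update is $\eta_tF_t\nabla E_t$. Let $s_t$ be its length. We claim that, for some $\sigma\in(0,1]$ and all large $t$,

$$E_{t+1}-E_t\ge\sigma s_t\|\nabla E_t\|.\tag{11}$$

For stable steps, this follows from $-\ln(1-y)\ge y$.

For a polynomial rate, we may assume $a<1$. Then $m_t=O(1+\sum_{j<t}F_j)=O(t^{1-a})$, so $F_tm_t^2\to0$ and $s_t\to0$. Taylor's theorem gives

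$$E_{t+1}-E_t\ge s_t\|\nabla E_t\|\big(1-O(F_tm_t^2)\big),$$

which proves the claim.

**Step 3: summation.** Take $t$ large enough that (11) holds and $E_t\ge1$. By (10), (11) and Bernoulli's inequality,

$$(E_{t+1}/E_t)^{1/\sigma}\ge1+s_t/m_t\ge m_{t+1}/m_t.$$

So $m_t=O(E_t^{1/\sigma})$. In particular, $F_tm_t$ and $s_t$ are bounded. It follows that

$$E_{t+1}-E_t=O(m_ts_t)=O(F_tm_t^2)=O(e^{-E_t/2}).$$

Thus $e^{E_t/2}$ has bounded increments. This gives $E_T=O(\ln T)$ and $m_T=O((\ln T)^{1/\sigma})$.

Finally, (10) and (11) give $\eta_tF_t\le m_t^2(E_{t+1}-E_t)/\sigma$. Summing yields

$$\sum_{t<T}\eta_tF_tm_t=O\big((\ln T)^{1+3/\sigma}\big).\qquad∎$$

### B.3 Proof of Lemma 5

Put $r=\ln(3+\sum_{t<T}\mu_t)$. Call an index $j$ *active* at time $t$ if $|\langle d_j,x_t\rangle|\le r$. The inactive terms, over all times before $T$, have total length $O(1)$.

We claim that if at most $i$ distinct indices are active during an interval $[s,s')\subseteq[0,T)$, then $\|x_{s'}-x_s\|\le K_ir$. We use induction on $i$. The case $i=0$ was just noted.

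Let $I$ be the set of indices active during $[s,s')$, with $|I|=i$. Let $t_1$ be the first time by which all of them have been active. For $s\le t\le t_1$, the induction hypothesis applies to $[s,t)$. Every $j\in I$ is active at one such $t$, so $|\langle d_j,x_s\rangle|=O(r)$.

Similarly, let $t_2$ be the last time such that every $j\in I$ is active somewhere in $[t_2,s')$. For $t_2\le t<s'$, the hypothesis applies to $[t+1,s')$, and a single step has length $O(1)$. So $|\langle d_j,x_{s'}\rangle|=O(r)$ for every $j\in I$.

Up to an error $O(1)$, the vector $x_{s'}-x_s$ lies in the span of $\{d_j:j\in I\}$. On that span, $\max_{j\in I}|\langle d_j,\cdot\rangle|$ is a norm. There are finitely many sets $I$, so the claim follows. Take $i=n$. ∎

## Appendix C. Proof of the Constructions

### C.1 Proof of Theorem 3

**Step 1: the policy.** Under hard attention, the logits would be as follows.

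| State | Untried child | Tried child | $\mathsf{up}$ |
|---|---|---|---|
| Internal node | $0$ | at most $-8v$ | $-4v$ |
| Leaf | $0$ | (none) | $v$ |

Each head puts mass at most $he^{-x}$ outside its top-scoring tokens. So each actual logit is within $8kvhe^{-x}$ of its hard value.

DFS at depth at most $L$ takes at most $4k^L$ steps. If $e^x\ge128k^{L+1}$, every logit error is at most $v/4$, and a step deviates from DFS with probability at most $ke^{-v/2}$. Hence

$$e^x\ge128k^{L+1}\quad\Longrightarrow\quad R_L^{\min}\ge1-4k^{L+1}e^{-v/2}.\tag{12}$$

**Step 2: the gradients.** The parameters are symmetric, so (6) applies. Its margins are

$$\frac{\Delta_{h,a}}v=\begin{cases}
1-\dfrac5{1+e^x}+\dfrac{8k\,\mathbf 1\{a\le j\}}{e^{2x}+h-1},&h=2j,\\[3mm]
4-\dfrac{5j}{j+(j+1)e^x},&h=2j+1,\ a=\mathsf{up},\\[3mm]
\dfrac{8k}{j+e^{-2x}+je^{-4x}},&h=2j+1,\ a\le j.
\end{cases}$$

Let $x,v\ge K_k$. Leaf margins then lie in $[v/2,v]$ and satisfy $\partial_x\Delta\ge ve^{-x}$. Root margins lie in $[3v,8kv]$ and satisfy $\partial_x\Delta\ge0$.

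All $g_h$ are close to 1, so $y_{2,1}\ge e^{-v}/(4k)$. The root pairs have total weight at most $2k^2e^{-3v}$. The leaf pairs therefore carry at least half of $G$, and

$$\frac{e^{-v}}{8k}\le\frac G2\le\partial_vJ\le8kG,\qquad \partial_xJ\ge\frac12Gve^{-x}.$$

Both parameters increase, so these estimates persist.

**Step 3: growth.** In both parts of the theorem, $e^{v_{t+1}}-e^{v_t}\ge1/(8k)$. So $e^{v_T}\ge T/(8k)$. With $x=v$, (12) proves (b).

For (a), we have $v_{t+1}\le v_t+16k^2\le2v_t$, and therefore

$$e^{x_{t+1}}-e^{x_t}\ge\frac12G_tv_t\ge\frac{v_{t+1}^2-v_t^2}{48k}.$$

Thus $e^{x_T}\ge(\ln T)^2/(50k)$ for large $T$. Since $6400\le k^{13}$, (12) applies at the stated depth and gives $R_L^{\min}\to1$.

It remains to check that this run is convergent. We have $F_t\le2k^2e^{-v_t/2}$, so $F_tv_t^2\to0$. By the derivative bounds in Appendix B.2, the Hessian of $F$ along step $t$ is $O(v_t^2e^{-v_t/2})$, which tends to zero. Hence the steps are eventually stable with $\sigma=1/2$. ∎

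### C.2 Proof of Proposition 1

Take $w_0=1$ and $\gamma_0=\gamma_\times=0$. For a scale $m>0$, set

$$p=m,\quad p_d=m/k,\quad p_u=4km,\quad p_0=(4k-2)m,\quad Q_{\mathsf{up},\times}=4(k+1)m,$$

with all other entries of $Q$ zero. We show that always playing a largest logit performs DFS at depths 1 and 2. Letting $m\to\infty$ then proves the proposition.

**Choosing a child.** For $1<w<2$, the best child has the smallest count $D_i$, with ties broken in favor of untried children.

At the root, $D_i-\mathbf 1\{i\in S\}$ does not depend on $i$, so this child is untried. At an internal child of the root, let $S_0$ be the root's tried set. Then $D_i-\mathbf 1\{i\in S\}-\mathbf 1\{i\in S_0\}$ does not depend on $i$. The rule plays the indices outside $S_0$ and then those in $S_0$, each once. Throughout, the counts differ by at most 1.

**Choosing when to go up.** Put $Y=(k+1)X-kU$. Along DFS, $Y=|S|$ at a parent of leaves, $Y=0$ at the root of a depth-2 tree, and $Y>k$ at a leaf. So, until the goal is found, DFS goes up exactly when $Y\ge k$.

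At $w=1$, these states satisfy

$$\frac hm\Big(\phi_{\mathsf{up}}-\max_i\phi_i\Big)=4(Y-k)+2-\Big(\frac Dk-\min_iD_i\Big).$$

This exceeds 1 when $Y\ge k$ and is at most $-2$ otherwise. There are finitely many such states, so the signs persist for $w$ close to 1. ∎
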